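\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=28mm]{geometry}

\newcommand\eps\varepsilon
\newcommand\spec{{\rm spec}\,}
\newcommand\ind{{\rm ind}\,}
\newcommand\diag{{\rm diag}}
\newcommand\re{{\rm Re}\,}
\newcommand\im{{\rm Im}\,}
\newcommand\ri{{\rm i}}
\newcommand\C{{\mathbb C}}
\newcommand\R{{\mathbb R}}
\newcommand\T{{\mathbb T}}
\newcommand\Z{{\mathbb Z}}
\newcommand\N{{\mathbb N}}
\newcommand\one{{\mathbf 1}}
\newcommand\Pin{P_{\rm in}}
\newcommand\Pout{P_{\rm out}}
\newcommand\yin{y_{\rm in}}
\newcommand\yout{y_{\rm out}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{remark}
 {\par\medskip\noindent\refstepcounter{theorem}{\bf Remark \thetheorem}\ }
 {\hfill$\square$\par\medskip}
\newenvironment{proof}
 {\par\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\par\medskip}
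\newenvironment{proofof}[1]
 {\par\medskip\noindent{\bf Proof of #1.}}{\hfill\rule{2mm}{2mm}\par\medskip}

\begin{document}
\title{\bf Finite sections of random band operators:\\
the range of the stochastic Coburn lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.} We consider equations $Ax=b$ on $\ell^2(\Z)$, where $A$ has bounded independent entries on a finite set $K$ of diagonals, with one distribution per diagonal. For tridiagonal $A$, invertibility is known to imply that the finite section method converges once the rows are shifted by an index. We determine all $K$ for which this implication holds: they are the subsets of three-term arithmetic progressions. For every other $K$ there is an invertible example, with arbitrarily weak two-valued disorder on one diagonal, for which the method fails. The eigenvalues of its shifted sections almost surely accumulate at every point of a disk in the resolvent set. Suitable weak disorder has the same effect at every generic figure-eight crossing of a banded Toeplitz symbol. In the positive direction, we prove the implication for boxes in $\Z^d$, for all $d$, if $A$ couples nearest neighbours only and the ranges of opposite hopping coefficients are proportional. This covers the Hatano--Nelson model with any bounded i.i.d.\ complex potential.
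\end{quote}

\section{Introduction}
Fix a finite non-empty set $K\subset\Z$ and non-empty compact sets $U_k\subset\C$, $k\in K$. Throughout, $\N=\{1,2,\dots\}$ and $\T$ is the unit circle.
\medskip

{\bf Infinite matrices. } Let $M$ be the family of all operators
\begin{equation}\label{eq:B}
(Bx)(n)\ =\ \sum_{k\in K}b_k(n)\,x(n+k),\qquad b_k(n)\in U_k,\quad n\in\Z.
\end{equation}
We call $M$ a {\sl family on $K$}. The compression of $B$ to a set $J$ of indices is denoted by $B_J$, and we put $B_+:=B_\N$ and $B_-:=B_{\Z\setminus\N}$. Our operators act on $\ell^2$. We also use $\ell^\infty$ in the proofs; invertibility, Fredholmness and index of a band operator are the same on both spaces \cite{Li:Wiener}.
\medskip

{\bf Random and pseudoergodic operators. } Following Davies \cite{Davies}, we call $A\in M$ {\sl pseudoergodic} if every finite pattern of coefficients allowed in \eqref{eq:B} occurs in $A$ with arbitrary precision. This holds almost surely if the $b_k(n)$ are independent and their law depends only on $k$ and has support $U_k$. All pseudoergodic $A\in M$ have the same spectrum,
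\[
\spec A\ =\ \Sigma\ :=\ \bigcup_{B\in M}\spec B .
\]
As in \cite{CWL}, $M$ is called {\sl compatible} if $0\notin\Sigma$. Then all $B_+$ with $B\in M$ are Fredholm and have a common index $\kappa$. It is the winding number of $\sum_k b_kz^k$, $z\in\T$, for any choice of $b_k\in U_k$.
\medskip

{\bf The finite section method (FSM). } The FSM replaces $Ax=b$ by the systems $A_{J_n}x_n=b|_{J_n}$ on finite intervals $J_n$ that exhaust $\Z$. For invertible $A$, it is {\sl applicable} if these systems are uniquely solvable for large $n$ and $x_n\to x$ for every $b$. Equivalently, $\limsup\|A_{J_n}^{-1}\|<\infty$, where a singular matrix contributes $\infty$. The choice $J_n=\{-n,\dots,n\}$ is the {\sl full FSM}. Applicability requires $\kappa=0$. One therefore passes to the equivalent equation $S^\kappa Ax=S^\kappa b$, where $(Sx)(n)=x(n-1)$.
\medskip

{\bf Motivation. } For constant diagonals, this shift is all that is needed \cite{GF}. The reason is Coburn's lemma \cite{Coburn}, by which a Toeplitz operator of index zero is invertible. The question is how much of this survives for random diagonals, that is, for the stochastic Toeplitz matrices of \cite{TCE}.

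Lindner and Roch \cite{LR} studied the Jacobi case $K=\{-1,0,1\}$. They placed the endpoints of $J_n$ in long stretches of almost constant coefficients, where Coburn's lemma is available, and obtained an adaptive FSM that needs only invertibility. They doubted that the full FSM has this property but had no example. Chandler-Wilde and Lindner \cite{CWL} then proved a stochastic Coburn lemma, which shows that there is no tridiagonal example.

We answer the question for every $K$. The theorem of \cite{CWL} extends only to interlaced copies of tridiagonal matrices, and the doubt expressed in \cite{LR} is justified for all other patterns, even for $K=\{-1,0,2\}$. We also show that for an important class of Jacobi operators the theorem holds in every dimension.
\medskip

{\bf Historic remarks. } The FSM for constant coefficients is treated in \cite{GF,BS}; for variable coefficients see \cite{RRS}. On $\Z^d$, stability criteria going back to Kozak \cite{Kozak} require the invertibility of compressions to cones, which is usually hard to decide. Toeplitz and Laurent matrices with finitely many impurities are compared in \cite{BES}. Colbrook \cite{Colbrook} approximates pseudospectra of pseudoergodic band operators in any dimension, using periodic boundary conditions in place of truncation.

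We borrow several ideas. The use of a strictly invariant region of projective space to prove uniform hyperbolicity is standard; see \cite{ABY}. Our reduction at weak disorder is modelled on the Pr\"ufer phase expansion \cite{PF}, and we regard the coefficients as controls, as in \cite{CK}. In higher dimensions we combine the method of images, a relative of the gluing in \cite{CWL}, with a winding number argument known from the theory of amoebas \cite{FPT}.

\section{Main results}
\subsection{Notations}
A {\sl symbol} is a Laurent polynomial $a(z)=\sum_{k=-p}^q a_kz^k$ with $p,q\ge1$ and $a_{-p}a_q\ne0$. It defines the Laurent operator $(L(a)x)(n)=\sum_ka_kx(n+k)$. The {\sl Bernoulli family} $M(a;v',v'')$ consists of all operators
\[
L(a)+\diag(v(n)),\qquad v(n)\in\{v',v''\}\subset\C .
\]
We call it {\sl polluting} if it is compatible, has $\kappa=0$, and there is an open disk $D$ around $0$, disjoint from $\Sigma$, such that
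\begin{itemize}
\item[(P1)] every $\lambda\in D$ is an eigenvalue of $B_+$ for some $B$ in the family;
\item[(P2)] $D\cap\spec B_+$ is finite for every $B$ in the family.
\end{itemize}

A symbol is {\sl critical} if its $p+q$ zeros are simple, two of them, $z_+$ and $z_-$, lie on $\T$, $p-1$ lie inside $\T$, and $q-1$ lie outside. For such a symbol, put
\[
\Pin:=\prod_{a(z)=0,\ |z|<1}\frac{z_--z}{z_+-z},\qquad
\Pout:=\prod_{a(z)=0,\ |z|>1}\frac{z_--z}{z_+-z}.
\]
The curve $a(\T)$ then passes through $0$ twice. If the two branches are transversal, the four adjacent sectors have winding numbers $-1,0,1,0$, as at the centre of a figure eight.

\subsection{The patterns for which the full FSM works}
\begin{theorem}\label{th:class}
For a finite non-empty set $K\subset\Z$, the following are equivalent:
\begin{itemize}
\item[(i)] $K\subseteq\{k-r,\,k,\,k+r\}$ for some $k\in\Z$ and $r\in\N$;
\item[(ii)] for every compatible family $M$ on $K$ and every $B\in M$, the operator $(S^\kappa B)_+$ is invertible;
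\item[(iii)] for every compatible family $M$ on $K$ and every pseudoergodic $A\in M$, the full FSM is applicable to $S^\kappa A$.
\end{itemize}
If (i) fails, there is a compatible family $M$ on $K$ such that $S^\kappa M$ is a polluting Bernoulli family with three non-zero diagonals. The difference $|v'-v''|$ can be made arbitrarily small compared with the non-zero entries.
\end{theorem}

That (i) implies (ii) and (iii) is a direct consequence of \cite{CWL}. The converse and the last assertion are new. The next result says what goes wrong in a polluting family.

\begin{proposition}\label{prop:poll}
Let $M(a;v',v'')$ be polluting with disk $D$. Let $A$ be its random element, with i.i.d.\ entries $v(n)$ that take both values with positive probability.

{\bf a) } Almost surely, every $\lambda\in D$ is a limit of eigenvalues of $A_{\{-n,\dots,n\}}$ along a subsequence, and the full FSM is not applicable to the invertible operator $A-\lambda I$.

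{\bf b) } Every non-empty open subset of $D$ meets $\spec A_+$ with positive probability. In particular, $\spec A_+$ is not almost surely constant.
\end{proposition}

In the tridiagonal case, by contrast, $\spec A_+$ is almost surely constant \cite{CWL}.

\begin{remark}
{\bf a) } The adaptive method of \cite{LR} almost surely applies to these operators. If one cuts in longer and longer stretches with $v(n)=v'$, only Toeplitz operators of index zero appear as half-line operators in the criterion \cite[Theorem 2.8]{LR}. So here the adaptive method succeeds and the full one fails, although $\kappa=0$.

{\bf b) } Our examples have $U_k=\{0\}$ for all but three $k\in K$. These zeros are not needed for the failure of (ii) and (iii). If they are replaced by small constants, compatibility and $\kappa$ are preserved. An isolated eigenvalue from (P1) and (P2) moves only slightly and can be subtracted from the random diagonal.
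\end{remark}

\subsection{Weak disorder at a crossing}
The failure is not confined to specially chosen symbols.

\begin{theorem}\label{th:cross}
Let $a$ be a critical symbol whose curve crosses itself transversally at $0$. Suppose that $z_+/z_-$ is not a root of unity and that $|\Pin|\ne|\Pout|$. Then there are $v',v''\in\C$ such that $M(a;\eps v',\eps v'')$ is polluting for all sufficiently small $\eps>0$.
\end{theorem}

If $p+q\ge3$, the hypotheses hold for almost every position of the zeros of a critical symbol; see \eqref{eq:phases} below. The three-term symbols that we use for Theorem \ref{th:class} have $|\Pin|=|\Pout|$ and need a finer argument.

\subsection{Random Jacobi operators on $\Z^d$}
Let $V,T_1,\dots,T_d\subset\C$ be non-empty and compact, and let $c\in(\C\setminus\{0\})^d$. Denote by $M_c$ the family of all operators
\begin{equation}\label{eq:Zd}
(Bx)(i)=v(i)x(i)+\sum_{j=1}^d\Big(c_j^{-1}u_j(i)\,x(i-e_j)+c_j\,w_j(i)\,x(i+e_j)\Big),\qquad i\in\Z^d,
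\end{equation}
with $v(i)\in V$ and $u_j(i),w_j(i)\in T_j$. The Hatano--Nelson model \cite{HN} is the case $T_j=\{1\}$. Pseudoergodicity is defined as before, $(S^\kappa x)(i)=x(i-\kappa)$ for $\kappa\in\Z^d$, and a {\sl box} is a product of finite intervals.

\begin{theorem}\label{th:Zd}
{\bf a) } Suppose that a pseudoergodic $A\in M_c$ is invertible. Then the symbols of all constant-coefficient members of $M_c$ have the same vector $\kappa\in\{0,\pm e_1,\dots,\pm e_d\}$ of winding numbers. There are $C,\mu>0$ such that, for every $B\in M_c$ and every box $Q$, the matrix $(S^\kappa B)_Q$ is invertible and
\[
\big|\big((S^\kappa B)_Q\big)^{-1}(i,i')\big|\ \le\ Ce^{-\mu|i-i'|_1},\qquad i,i'\in Q.
\]
In particular, the FSM is applicable to $S^\kappa A$ along every sequence of boxes that exhausts $\Z^d$.

{\bf b) } For every $d\ge2$ there is an invertible operator $A$ on $\ell^2(\Z^d)$, with constant hopping of range two, an i.i.d.\ two-valued potential and zero winding numbers, such that $\|(A_{\{-n,\dots,n\}^d})^{-1}\|\to\infty$ almost surely.
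\end{theorem}

In b), not even a subsequence of these cubes is stable. We do not know whether a) remains true for $d\ge2$ if opposite hopping coefficients range over unrelated sets.

\section{Background theory and proofs}
We first collect the known facts that we use.

\begin{lemma}\label{lem:known}
Let $M$ be a family on $K$.

{\bf a) } $M$ is compatible if and only if every $B\in M$ is injective on $\ell^\infty(\Z)$.

{\bf b) } Let $M$ be compatible and $A\in M$ pseudoergodic. The full FSM is applicable to $A$ if and only if $B_+$ is invertible for all $B\in M$.

{\bf c) } If $K=\{-1,0,1\}$ and $M$ is compatible, then the full FSM is applicable to $S^\kappa B$ for all $B\in M$.
\end{lemma}
\begin{proof}
The limit operators of a pseudoergodic $A$ are the members of $M$, and all of them occur at one of the two ends of $\Z$. A band operator on $\Z$ has only invertible limit operators if and only if they are all injective on $\ell^\infty$; see \cite{CWL:Favard} or \cite[Theorem 3.2]{LR}. This gives a).

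By \cite[Theorem 2.8]{LR}, the full FSM is applicable to an invertible $A$ if and only if $B_+$ is invertible for all limit operators $B$ at $-\infty$ and $B_-$ is invertible for all those at $+\infty$. The reflection $(b_{ij})\mapsto(b_{1-j,1-i})$ preserves $M$ and exchanges the two kinds of compression, up to transposition. This gives b). Part c) is the main result of \cite[Section 3]{CWL}.
\end{proof}

We also need the following theorem \cite[Theorem 7.6.5]{Henry}. Let $(F_n)_{n\in\Z}$ and $(F_n^{-1})_{n\in\Z}$ be bounded sequences of matrices, and suppose that $y(n+1)=F_ny(n)+\varphi(n)$ has exactly one bounded solution for every bounded $\varphi$. Then the homogeneous equation has an {\sl exponential dichotomy}: an invariant splitting, with bounded projections, into a stable part that contracts exponentially forward and an unstable part that does so backward. Consequently, any two complements of the stable subspace approach each other under forward iteration.
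\medskip

{\bf Reduction to two modes. } Let $a$ be critical, and put $\sigma(z)=1/(za'(z))$. Choose $\omega\in\R$ and $s,\Delta,\zeta_0\in\C$ with
\[
z_+/z_-=e^{\ri\omega},\qquad \sigma(z_\pm)=\pm se^{\mp\ri\Delta},\qquad
e^{\ri(\zeta_0-\Delta)}=e^{\ri p\omega}\Pin .
\]
Writing $a(z)=a_qz^{-p}\prod_j(z-z_j)$, we obtain
\begin{equation}\label{eq:phases}
e^{2\ri\Delta}=\frac{e^{\ri(1-p)\omega}}{\Pin\Pout},\qquad
e^{\ri(\zeta_0+\Delta)}=\frac{e^{\ri\omega}}{\Pout},\qquad
e^{-2\,\im\zeta_0}=\frac{|\Pin|}{|\Pout|}.
\end{equation}
The crossing is transversal if and only if $e^{2\ri\Delta}\notin\R$.

We complete the cylinder $\C/2\pi\Z$ to a sphere by adding the points $\pm\ri\infty$. For $m\in\N$ and $\eta=(\eta_0,\dots,\eta_{m-1})\in\C^m$, consider the vector field
\[
X_\eta(\zeta)\ :=\ \ri\sum_{j=0}^{m-1}\eta_j\big(\cos(\zeta+j\omega)-\cos\Delta\big).
\]
It will describe how $m$ consecutive values of a weak potential change the ratio of the two waves $z_\pm^n$. The point $\zeta_0$ will represent the boundary condition of $B_+$.

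A {\sl curve} is a function $f\in C^1(\R,\R)$ that is invariant under translation by $2\pi$ and by $m\omega$. We identify it with its graph $\im\zeta=f(\re\zeta)$. The rate at which $X_\eta$ crosses it upward is
\[
\Gamma_f(\theta,\eta)\ :=\ \im X_\eta(\theta+\ri f(\theta))-f'(\theta)\,\re X_\eta(\theta+\ri f(\theta)).
\]
This is real-linear in $\eta$. We write $\one=(1,\dots,1)$.

\begin{proposition}\label{prop:curves}
Let $\eta',\eta'',\eta^\circ\in\C$ and $\gamma\in\R$ satisfy
\begin{equation}\label{eq:trace}
\im(\eta'\sin\Delta)=\im(\eta''\sin\Delta)=2\gamma,\qquad \im(\eta^\circ\sin\Delta)=0 .
\end{equation}
Suppose that, for some $m$, there are curves $f<g$ and $h$ such that $\zeta_0$ lies strictly above $g$ and strictly below $h$, and such that for every $\theta\in\R$:
\begin{itemize}
\item[(H1)] $\Gamma_f(\theta,\eta)<0$ for all $\eta\in\{\eta',\eta''\}^m$;
\item[(H2)] $\Gamma_g(\theta,\eta)>0$ for some $\eta\in\{\eta',\eta''\}^m$;
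\item[(H3)] $\Gamma_f(\theta,\eta^\circ\one)<0$ and $\Gamma_h(\theta,\eta^\circ\one)<0$.
\end{itemize}
Put $a_\eps(z)=a(e^{\eps\gamma}z)$. Then $M\big(a_\eps;-\frac{\eps\eta'}{2s},-\frac{\eps\eta''}{2s}\big)$ is polluting for all sufficiently small $\eps>0$.
\end{proposition}

Condition (H1) will give compatibility, (H2) will give (P1), and (H3) will give (P2).
\medskip

\begin{proof}
{\bf Step 1: the recursion. } Let $B=L(a_\eps)+\diag(-\eps\eta(n)/2s)$ with bounded $\eta(n)$. For a sequence $x$, define $y(n)\in\C^{p+q}$ by the Vandermonde system
\[
e^{\eps\gamma r}x(n+r)=\sum_jz_j^r\,y_j(n),\qquad -p\le r<q .
\]
By the residue theorem for $z^{r-1}/a(z)$, the sum $\sum_jz_j^r\sigma(z_j)$ equals $0$ for $-p<r<q$ and $1/a_q$ for $r=q$. Hence $(Bx)(n)=0$ is equivalent to
\begin{equation}\label{eq:rec}
y(n+1)=e^{-\eps\gamma}Z\big(I+\eps\eta(n)N\big)y(n),\qquad Z=\diag(z_j),\quad N_{jl}=\frac{\sigma(z_j)}{2s}.
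\end{equation}
Passing from $B$ to $B-\lambda I$ adds $2s\lambda/\eps$ to every $\eta(n)$.

Split $y=(\yin,y_c,\yout)$ according to $|z_j|<1$, $|z_j|=1$ and $|z_j|>1$, with $y_c=(y_+,y_-)$. The central blocks of $Z$ and $N$ are
\[
Z_c=\diag(z_+,z_-),\qquad N_c=\frac12\begin{pmatrix}e^{-\ri\Delta}&e^{-\ri\Delta}\\-e^{\ri\Delta}&-e^{\ri\Delta}\end{pmatrix}.
\]
Describe the direction of $y_c$ by the point $\zeta$ with $y_+/y_-=-e^{\ri(\zeta-\Delta)}$. Then $Z_c$ acts as $\zeta\mapsto\zeta+\omega$, and $\dot y_c=\eta N_cy_c$ induces $\dot\zeta=\ri\eta(\cos\zeta-\cos\Delta)$. The trace of $\eta N_c-\gamma I$ has real part $\im(\eta\sin\Delta)-2\gamma$.

The kernel of $B_+$ corresponds to the solutions of \eqref{eq:rec} for $n\ge1$ with
\[
y(1)\in E_1:=\Big\{y:\ \sum_jz_j^ry_j=0\ \text{ for }-p\le r\le-1\Big\}.
\]
The space $E_1$ has dimension $q$ and projects onto the $\yout$-coordinates. Its intersection with $\{\yout=0\}$ is spanned by $y_j=z_j^p/\prod_{l\ne j}(z_j-z_l)$, where $j$ and $l$ label the $p+1$ zeros in the closed unit disk. This vector has $y_+/y_-=-e^{\ri p\omega}\Pin$, so its central direction is $\zeta_0$.
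\medskip

{\bf Step 2: the limit equation. } For $\nu\ge0$, let $\mathcal Y_\nu$ be the closed convex hull of the matrices
\[
\sum_{j=0}^{m-1}Z_c^{-mb-j}\big((\eta_j+\nu\eta^\circ)N_c-\gamma I\big)Z_c^{mb+j},
\qquad b\in\Z,\quad\eta\in\{\eta',\eta''\}^m .
\]
These matrices induce the fields $X_{\eta+\nu\eta^\circ\one}(\zeta+mb\omega)$. By (H1) and (H3), all fields induced by $\mathcal Y_\nu$ cross $f$ downward at a rate bounded away from zero. Consider
\begin{equation}\label{eq:ode}
\dot\xi(t)=Y(t)\xi(t),\qquad Y(t)\in\mathcal Y_\nu\ \text{ measurable}.
\end{equation}
Its propagators $\Phi$ have $|\det\Phi|=1$ by \eqref{eq:trace}.

Let $\mathcal D$ be the Jordan domain below $f$. All propagators over unit time map $\overline{\mathcal D}$ into one compact subset of $\mathcal D$. By the Schwarz--Pick lemma, they contract the hyperbolic metric of $\mathcal D$ by a uniform factor. So the spherical derivative of the propagator from $0$ to $t$ tends to zero on $\overline{\mathcal D}$ as $t\to\infty$. At the direction of $\xi$, this derivative equals $|\xi|^2/|\Phi\xi|^2$. Thus solutions that start on or below $f$ are unbounded as $t\to\infty$. In the same way, those that start above $f$ are unbounded as $t\to-\infty$. Hence \eqref{eq:ode} has no non-zero bounded solution on $\R$.

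By (H3), we can fix $\nu_1$ so large that the fields of $\mathcal Y_{\nu_1}$ also cross $h$ strictly downward. For $\nu=\nu_1$, solutions with initial direction $\zeta_0$ are then unbounded as $t\to\infty$.
\medskip

{\bf Step 3: compatibility and index. } Put $\lambda_\nu=\eps\nu\eta^\circ/2s$. We claim that, for small $\eps$, none of the points $\lambda_\nu$ with $0\le\nu\le\nu_1$ lies in $\Sigma$.

Otherwise, Lemma \ref{lem:known} a) gives solutions of the corresponding recursions \eqref{eq:rec} with $\sup_n|y(n)|=1$, along a sequence $\eps\to0$ for which $\nu$ converges. The inner block of $Z$ and the inverse of its outer block are strict contractions. Summing geometric series therefore gives $\yin,\yout=O(\eps)$, uniformly in $n$. After a translation, $|y_c(1)|\ge1/2$. The vectors $\xi_b=Z_c^{-mb}y_c(1+mb)$ satisfy
\[
\xi_{b+1}=(I+\eps Y_b)\xi_b+O(\eps^2),\qquad Y_b\in\mathcal Y_\nu .
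\]
Place $\xi_b$ at time $\eps b$ and interpolate. The Arzel\`a--Ascoli theorem and weak-$*$ compactness of the coefficients give a non-zero bounded solution of \eqref{eq:ode}. This contradicts Step 2 and proves the claim. In particular, the family is compatible.

To find $\kappa$, take $\eta(n)\equiv\eta'$. Let $d_\pm$ be the diagonal entries of $\eta'N_c-\gamma I$. Averaging over $b$ shows that $m\,\diag(d_+,d_-)\in\mathcal Y_0$. By Step 2, $\re d_+=-\re d_-\ne0$. The zeros of the perturbed symbol are the eigenvalues of the matrix in \eqref{eq:rec}, and the two central ones are $z_\pm(1+\eps d_\pm+O(\eps^2))$. So exactly $p$ zeros lie inside $\T$, and $\kappa=0$.
\medskip

{\bf Step 4: property (P2). } For small $\eps$, every $B_+-\lambda_{\nu_1}I$ is injective. Indeed, suppose that there are solutions on $n\ge1$ with $y(1)\in E_1$ and $\sup_n|y(n)|=1$, along a sequence $\eps\to0$. Again $\yout=O(\eps)$. The equations of $E_1$ show that $y_c(1)$ is within $O(\eps)$ of the line with direction $\zeta_0$, and that $\yin(1)=O(|y_c(1)|+\eps)$. The last bound then holds for all $\yin(n)$. So $|y_c(n_\eps)|$ is bounded away from zero for suitable $n_\eps$.

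Pass to the limit as in Step 3. If $\eps n_\eps$ is unbounded, we centre at $n_\eps$ and obtain a non-zero bounded solution of \eqref{eq:ode} on $\R$. Otherwise we obtain one on $[0,\infty)$ with initial direction $\zeta_0$. Step 2 excludes both.

Let $G$ be the component of $\C\setminus\Sigma$ that contains $0$. By Step 3, it contains $\lambda_{\nu_1}$. On $G$, the operator $B_+-\lambda I$ is Fredholm of index zero, and it is invertible at $\lambda_{\nu_1}$. By the analytic Fredholm theorem, $\spec B_+$ is discrete in $G$. So (P2) holds for every disk $D$ around $0$ with $\overline D\subset G$. Fix such a disk of radius at most $\eps^2$.
\medskip

{\bf Step 5: property (P1). } Fix $\lambda\in D$. We follow $q$-dimensional subspaces under the recursion for $B-\lambda I$. Consider those of the form
\[
E=\big\{y:\ y_c=t\xi+R_1\yout,\ \ \yin=tu+R_2\yout\ \text{ for some }t\in\C\big\},
\]
where $|\xi|=1$ and the range of $R_1$ is orthogonal to $\xi$. They form an open subset of the Grassmannian that contains $E_1$. Let $\pi(E)$ be the direction of $\xi$, and let $\delta(E)=\max(|u|,\|R_1\|,\|R_2\|)$. Then $\pi(E_1)=\zeta_0$. Moreover,
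\[
\pi(ZE)=\pi(E)+\omega,\qquad \delta(ZE)\le\varrho\,\delta(E)
\]
with a constant $\varrho<1$.

On each compact set $\{\delta\le{\rm const}\}$, the map $I+\eps\eta N$ changes $\delta$ by $O(\eps)$. In the spherical metric it satisfies
\[
\pi\big((I+\eps\eta N)E\big)=(I+\eps\eta N_c)\,\pi(E)+O\big(\eps^2+\eps\delta(E)\big).
\]
To see this for $\delta(E)=0$, correct $(0,\xi,0)$ by an outer vector of size $O(\eps)$ so that its image has $\yout=0$. The general case follows by smoothness.

Whatever the potential, $\delta$ is therefore $O(\eps)$ after $O(\log(1/\eps))$ steps, and it remains so. From then on, a block $\eta$ of $m$ values acts on $\pi(E)$ as the time-$\eps$ flow of $X_\eta$, up to $O(\eps^2)$, followed by translation by $m\omega$. The contribution of $\lambda$ is part of this error. The translation preserves all curves.

During the initial $O(\log(1/\eps))$ blocks, $\pi(E_1)$ moves by $o(1)$ apart from these translations. So it stays above $g$. We choose the later blocks one at a time. By (H2) and compactness, there is a collar around $g$ at each point of which some $\eta$ increases $\im\zeta-g(\re\zeta)$ by at least ${\rm const}\cdot\eps$. In the collar we use such an $\eta$. Above the collar any $\eta$ will do, since a step has length $O(\eps)$. The images of $E_1$ thus stay above $g$ at the ends of all blocks. Put $\eta(n)=\eta'$ for $n\le0$. This defines $B$.

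The operator $B-\lambda I$ is invertible on $\ell^\infty$. In the coordinates $x(n-p),\dots,x(n+q-1)$, a bounded inhomogeneity in \eqref{eq:rec} reduces by substitution to a bounded right-hand side for $B-\lambda I$. So the recursion has an exponential dichotomy. The coefficients for $n\le0$ are constant with winding number zero. Hence the unstable subspace has dimension $q$, and the stable subspace $E^s$ at $n=1$ has dimension $p$.

Complements of $E^s$ are dense in the Grassmannian. Choose one, $E'$, with $\delta(E')<\eps$ and $\pi(E')$ below $f$. By (H1) and the same collar argument, its images stay below $f$ at the ends of all blocks. Since $f<g$, the images of $E_1$ and $E'$ at these times lie in disjoint compact sets. They do not approach each other, so $E_1$ is not a complement of $E^s$. A non-zero vector in $E_1\cap E^s$ gives an exponentially decaying eigenvector of $B_+$ with eigenvalue $\lambda$.
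\end{proof}

\begin{proofof}{Theorem \ref{th:cross}}
Exchanging $z_+$ and $z_-$ inverts $\Pin$ and $\Pout$. By \eqref{eq:phases}, we may therefore assume $y_0:=\im\zeta_0>0$. Transversality means $\sin(2\,\re\Delta)\ne0$. Put $\eta^\circ=\pm\overline{\sin\Delta}$, with the sign chosen so that
\[
C_0:=\re(\eta^\circ\cos\Delta)=|\sin(\re\Delta)\cos(\re\Delta)|>0 .
\]
Let $\eta'=\eta^\circ$ and $\eta''=(1+\rho)\eta^\circ$ with $\rho>0$. Then \eqref{eq:trace} holds with $\gamma=0$.

As a function of $\theta$, the expression $\re(\eta^\circ\cos(\theta+\ri y))$ is a sinusoid with amplitude
\[
r(y)=\big((\re\eta^\circ)^2\cosh^2y+(\im\eta^\circ)^2\sinh^2y\big)^{1/2}.
\]
This is strictly increasing for $y\ge0$, and $r(0)=|\sin(\re\Delta)|\cosh(\im\Delta)>C_0$. So
\[
W(y):=\frac1{2\pi}\int_0^{2\pi}\max\big(r(y)\cos\theta-C_0,\,0\big)\,d\theta
\]
is positive and strictly increasing for $y\ge0$. The points $j\omega$ are equidistributed modulo $2\pi$. Hence, for fixed $y$ and uniformly in $\theta$,
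\[
\frac1m\max_{\eta\in\{\eta',\eta''\}^m}\im X_\eta(\theta+\ri y)\to-C_0+\rho W(y),\qquad
\frac1m\,\im X_{\eta^\circ\one}(\theta+\ri y)\to-C_0
\]
as $m\to\infty$. Choose $\rho$ with $\rho W(0)<C_0<\rho W(y_0/2)$. For large $m$, Proposition \ref{prop:curves} applies with the constant curves $f=0$, $g=y_0/2$ and $h=2y_0$.
\end{proofof}

{\bf Three unequally spaced diagonals. } Let $1\le p<q$ be coprime. For small $\omega>0$, consider
\begin{equation}\label{eq:tri}
a(z)=\sin\tfrac{q\omega}2\;z^{-p}-\sin\tfrac{(p+q)\omega}2+\sin\tfrac{p\omega}2\;z^{q},
\end{equation}
which vanishes at $z_\pm=e^{\pm\ri\omega/2}$. As $\omega\to0$, the function $2a/\omega$ tends to $qz^{-p}-(p+q)+pz^q$. The only zero of this limit on $\T$ is a double zero at $1$. Its other zeros are simple, since its critical points lie on $\T$. Subtracting a small positive constant splits the double zero into one zero on each side of $\T$, and by Rouch\'e's theorem there are then $p$ zeros inside. It follows that \eqref{eq:tri} is critical for small $\omega>0$.

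The coefficients are real, so $|\Pin|=|\Pout|=1$. Thus
\[
\alpha:=\zeta_0-\Delta\qquad\text{and}\qquad\beta:=\zeta_0+\Delta
\]
are real, and we choose them analytic in $\omega$. As $\zeta_0$ is now real, constant curves no longer suffice. We will choose a resonant $\omega$ for which the curves bend and pass below $\zeta_0$. The next lemma is the point at which the tridiagonal case $p=q=1$ is excluded.

\begin{lemma}\label{lem:affine}
If $j,l\in\Z$ and $l\ne0$, then $j\alpha+l\beta$ is not an affine function of $\omega$.
\end{lemma}
\begin{proof}
Otherwise there are constants $C\ne0$ and $\tau$ with
\begin{equation}\label{eq:mono}
\Pin^{\,j}\,\Pout^{-l}=C\exp\big(\tau\log(z_+/z_-)\big).
\end{equation}
Both sides are unchanged when all zeros are multiplied by the same number. We may therefore regard the zeros as the solutions of $z^{-p}+z^q=\lambda$, with $\lambda=\lambda(\omega)$. The function $\lambda(\omega)$ is not constant, because $z_+/z_-$ is not. So \eqref{eq:mono} is an identity between analytic germs in $\lambda$, and it persists under continuation.

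The map $z\mapsto z^{-p}+z^q$ from $\C\setminus\{0\}$ to $\C$ is a connected branched covering of degree $p+q$. Its critical points, given by $z^{p+q}=p/q$, are simple. The critical values $(1+p/q)z^{-p}$ are distinct, since $p$ and $p+q$ are coprime. Hence the monodromy group is transitive and generated by transpositions, so it is the full symmetric group.

Since $q\ge2$, the product $\Pout$ involves at least one zero $z_*$. Continue $\lambda$ to a critical value along a path on which $z_+$ and $z_*$ merge. No other zeros merge, and none tends to $0$ or $\infty$. The left side of \eqref{eq:mono} then tends to $0$ or $\infty$, while the right side has a finite non-zero limit.
\end{proof}

In particular, $\Delta=(\beta-\alpha)/2$ is not constant. We are free to add the same multiple of $\pi$ to $\Delta$ and $\zeta_0$. So we can fix a compact interval $I_0$ of small positive $\omega$ on which $0<|\Delta|<\pi/2$. Put
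\[
F(\theta)=\max(\cos\theta-\cos\Delta,0),\qquad F_m(\theta)=\frac1m\sum_{j=0}^{m-1}F\Big(\theta+\frac{2\pi j}m\Big),\qquad
\Psi_m(\theta)=\int_0^\theta(F_m-\overline F),
\]
where $\overline F>0$ is the mean value of $F$.

\begin{lemma}\label{lem:res}
For every large prime $m$ there is $\omega\in I_0\cap\frac{2\pi}m\Z$ with $\min F_m>0$ and $\Psi_m(\zeta_0)\ne0$.
\end{lemma}
\begin{proof}
The first property holds as soon as $\pi/m<|\Delta|$. Integration by parts gives the Fourier coefficients
\[
\widehat F(r)=-\frac{|\sin\Delta|\cos r\Delta}{\pi r^2}+O(r^{-3}),\qquad r\in\N .
\]
With $\Theta(x)=\sum_{r\ge1}r^{-3}\sin rx$, we obtain, uniformly on $I_0$,
\begin{equation}\label{eq:Psi}
\Psi_m(\zeta_0)=2\sum_{r\ge1}\widehat F(rm)\frac{\sin rm\zeta_0}{rm}
=-\frac{|\sin\Delta|}{\pi m^3}\big(\Theta(m\alpha)+\Theta(m\beta)\big)+O(m^{-4}).
\end{equation}

Let $\psi=j\alpha+l\beta$ with $l\ne0$. By Lemma \ref{lem:affine}, $\psi''$ has only finitely many zeros in $I_0$. On a compact subinterval without such zeros, van der Corput's second derivative test \cite[Theorem 2.2]{GK} bounds the sum of $e^{\ri m\psi(\omega)}$ over $\omega\in\frac{2\pi}m\Z$ by $O(\sqrt m)$. So the average of $e^{\ri m\psi}$ over $I_0\cap\frac{2\pi}m\Z$ tends to zero. Expanding the absolutely convergent series, we find that the average of
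\[
\big(\Theta(m\alpha)+\Theta(m\beta)\big)\sin m\beta
\]
tends to $1/2$. Hence $|\Theta(m\alpha)+\Theta(m\beta)|\ge1/4$ at one of these points, and \eqref{eq:Psi} gives the claim.
\end{proof}

\begin{lemma}\label{lem:tri}
For $m$ and $\omega$ as in Lemma \ref{lem:res}, the symbol \eqref{eq:tri} satisfies the hypotheses of Proposition \ref{prop:curves}.
\end{lemma}
\begin{proof}
With real parameters $\Omega$ and $\rho>0$, put
\[
\eta'=\frac1m\Big(1+\frac{\ri\Omega}{\cos\Delta}\Big),\qquad\eta''=\eta'+\frac\rho m,\qquad\eta^\circ=1 .
\]
Then \eqref{eq:trace} holds with $2\gamma=\Omega\tan\Delta/m$. The points $j\omega$ run through all multiples of $2\pi/m$ modulo $2\pi$. Therefore $X_\one=-\ri m\cos\Delta$, and (H3) holds for any curves. Take $h=1$.

Write $\eta_j=\eta'+\rho b_j/m$ with $b\in\{0,1\}^{\Z/m\Z}$, and let $\theta_j=\theta+j\omega$. At $\zeta=\theta+\ri y$ we have
\begin{equation}\label{eq:field}
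\begin{split}
\im X_\eta&=-\cos\Delta+\frac\rho m\sum_jb_j(\cos\theta_j\cosh y-\cos\Delta),\\
\re X_\eta&=\Omega+\frac\rho m\sum_jb_j\sin\theta_j\sinh y .
\end{split}
\end{equation}
Put $\rho_0=\cos\Delta/\overline F$. We take $\rho_0/2\le\rho\le2\rho_0$, $|y|\le1$ and $\Omega>0$ large, so that $\re X_\eta>0$. Define
\[
R_b(\theta,y)=\Omega\,\frac{\im X_\eta}{\re X_\eta},\qquad R=\max_bR_b .
\]
Then $R_b=\im X_\eta+O(1/\Omega)$ in $C^2$, and $\Gamma_f(\theta,\eta)$ has the sign of $R_b(\theta,f)-\Omega f'$. The function $R$ is Lipschitz, uniformly in $\Omega$, and has period $2\pi/m$ in $\theta$. Moreover,
\[
R(-\theta,-y)=R(\theta,y),\qquad R(\theta,0)=-\cos\Delta+\rho F_m(\theta),
\]
where the symmetry comes from the substitution $b_j\mapsto b_{-j}$.
\medskip

{\sl The curve $f$. } The solution of $\Omega y'=R(\theta,y)$ with $y(0)=0$ is odd. For $|\theta|\le\pi/m$ it satisfies
\[
\Omega y(\theta)=\int_0^\theta(\rho F_m-\cos\Delta)+O(1/\Omega).
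\]
Since $F_m$ is even, the integral at $\theta=\pi/m$ equals $(\rho-\rho_0)\overline F\pi/m$. By the intermediate value theorem, there is $\rho_*=\rho_0+O(1/\Omega)$ for which $y(\pm\pi/m)=0$. For $\rho=\rho_*$ the solution is periodic; call it $f$. We have $\Omega f=\rho_0\Psi_m+O(1/\Omega)$. So $f(\zeta_0)\ne0$ for large $\Omega$, by Lemma \ref{lem:res}.
\medskip

{\sl The curve $g$. } Keep $\rho=\rho_*$. For $0<|\theta|<\pi/m$, choose a measurable maximizer $b=b(\theta)$ of $R_b(\theta,f(\theta))$ with $b_j(-\theta)=b_{-j}(\theta)$. Then
\[
\chi(\theta):=(\partial_yR_{b(\theta)})(\theta,f(\theta))
\]
is odd. From maximality, $f=O(1/\Omega)$ and $\cos\Delta>0$, we get
\[
\frac1m\sum_jb_j(\theta)\cos\theta_j\ \ge\ \min F_m-O(1/\Omega).
\]
By \eqref{eq:field}, $R_{b(\theta)}(\theta,\cdot)$ is therefore strictly convex on $[-1,1]$ for large $\Omega$.

For small $t>0$ and $\tau\ge0$, let $y$ solve
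\[
\Omega y'=R(\theta,y)-\tau,\qquad y(-\pi/m)=t,
\]
and put $w=y-f$. If $\tau=0$, then $w>0$ by uniqueness, and strict convexity gives $\Omega w'>\chi w$. Since $\chi$ is odd, it follows that $w(\pi/m)>t$. If $\tau=2\Lambda t$, where $\Lambda>0$ is a Lipschitz constant of $R$, then $w'<0$ whenever $w=t$. In that case $w(\pi/m)<t$. So some $\tau\in(0,2\Lambda t)$ gives a periodic solution; call it $g$.

At a zero of $g-f$ the derivative is negative, so $g-f$ could not return to the value $t$ after such a zero. Hence $g>f$. By Gronwall's inequality, $g-f=O(t)$. We fix $t$ so small that $g-f<|f(\zeta_0)|$ everywhere. Since $\Omega g'<R(\theta,g)$, condition (H2) holds for $\rho_*$ and for all nearby $\rho$.
\medskip

{\sl Choice of $\rho$ and of the sign of $\Omega$. } Keep $f$ and $g$ fixed. For each $b$, the number $\Gamma_f(\theta,\eta)$ is affine in $\rho$. It is at most $0$ for $\rho=\rho_*$. For $\rho=0$ it equals
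\[
-\cos\Delta-\Omega f'(\theta)=-\rho_*F_m(\theta)+O(1/\Omega)<0 .
\]
So (H1) and (H2) both hold for $\rho$ slightly below $\rho_*$.

If $f(\zeta_0)<0$, then $g(\zeta_0)<0=\im\zeta_0$ and we are done. Otherwise $f(-\zeta_0)<0$. In that case replace $\Omega$, $f(\theta)$, $g(\theta)$ by $-\Omega$, $f(-\theta)$, $g(-\theta)$. By \eqref{eq:field}, this preserves (H1) and (H2), and $\zeta_0$ now lies above $g$.
\end{proof}

\begin{proofof}{Theorem \ref{th:class}}
Lemma \ref{lem:known} b), applied to $S^\kappa M$, shows that (ii) and (iii) are equivalent.

Assume (i), and let $M$ be compatible. Over the residue classes modulo $r$, every $S^kB$ is a direct sum of $r$ members of a compatible tridiagonal family $M'$. If $M'$ has index $\kappa'$, then $\kappa=k+r\kappa'$. So $(S^\kappa B)_+$ is a direct sum of operators $(S^{\kappa'}B')_+$ with $B'\in M'$. These are invertible by Lemma \ref{lem:known} b) and c).

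If (i) fails, then $K$ contains three points that are not equally spaced. Write them as $k-rp$, $k$, $k+rq$ with coprime $p\ne q$. For $p<q$, Lemma \ref{lem:tri} and Proposition \ref{prop:curves} give polluting Bernoulli families on $\{-p,0,q\}$. As $\eps\to0$, the difference $v'-v''$ tends to zero, while the entries tend to the non-zero coefficients of \eqref{eq:tri}. The case $p>q$ follows by transposition, which preserves (P1) because the index is zero. Replacing $a(z)$ by $a(z^r)$ produces direct sums, so the family remains polluting. Finally, multiply by $S^{-k}$ and use the set $\{0\}$ on the remaining diagonals of $K$. The resulting family has $\kappa=k$, and it violates (ii) by (P1) with $\lambda=0$.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:poll}}
The failure of the FSM follows from (P1) and Lemma \ref{lem:known} b).

Let $\lambda_0\in D$, and choose $B$ such that $\lambda_0$ is an eigenvalue of $B_+$. By (P2), there are arbitrarily small closed disks $D'\subset D$ around $\lambda_0$ whose boundary misses $\spec B_+$. Consider compressions of members of the family to $\N$, or to finite intervals of length at least $2l$. Call such a compression {\sl $l$-matched} if its first $l$ potential values are those of $B_+$ and, in the finite case, its last $l$ values are $v'$. We claim that, for large $l$, every $l$-matched compression has spectrum in $D'$.

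Otherwise, take counterexamples $C_l$ along a sequence $l\to\infty$. Testing on truncations of the eigenvector gives $\|(C_l-\lambda_0I)^{-1}\|_\infty\to\infty$. By the maximum principle, there are $\lambda_l\in\partial D'$ and $x_l$ with $\|x_l\|_\infty=1$ and $\|(C_l-\lambda_lI)x_l\|_\infty\to0$. Centre at an index where $|x_l|\ge1/2$ and pass to a pointwise limit. For some $\lambda\in\partial D'$, we obtain a non-zero bounded null vector of one of
\[
B_+-\lambda I,\qquad B'-\lambda I\ \text{ with $B'$ in the family},\qquad L(a+v'-\lambda)_- .
\]
The first is invertible by the choice of $D'$, the second because $\lambda\notin\Sigma$, and the third by Coburn's lemma. This proves the claim.

The events that $A_{\{-n,\dots,n\}}$ is $l$-matched, for $n=l,2l,3l,\dots$, are independent and have the same positive probability. Almost surely, infinitely many of them occur. Using a countable base of $D$, we get a). Also, $A_+$ is $l$-matched with positive probability. Together with (P2), this gives b).
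\end{proofof}

\begin{proofof}{Theorem \ref{th:Zd}}
{\bf a) } For a choice $H$ of the coefficients $v,u_j,w_j$, let $H_z$ be the operator \eqref{eq:Zd} with $z$ in place of $c$. We identify $H$ with $H_{(1,\dots,1)}$, so that $H_z(i,i')=z^{i'-i}H(i,i')$.

Testing on finitely supported vectors and using pseudoergodicity, we see that all $H_c$ and $H_c^*$ are bounded below by $1/\|A^{-1}\|$. Changing the arguments of the $z_j$ is a unitary conjugation. By a Neumann series, there are thus $C_1,\mu>0$ with
\begin{equation}\label{eq:near}
\|H_z^{-1}\|\le C_1\quad\text{for all $H$, provided that }\ e^{-\mu}\le|z_j/c_j|\le e^{\mu}\ \text{ for all }j .
\end{equation}
If $H$ has periods $n_1,\dots,n_d$, let $\widehat H(z)$ be the restriction of $H_z$ to the sequences with these periods. It is a matrix of order $|n|=n_1\cdots n_d$. By Floquet theory, $\|H_z^{-1}\|$ is the maximum of $\|\widehat H(z')^{-1}\|$ over the torus $|z_j'|=|z_j|$.
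\medskip

{\sl Winding numbers. } In the region \eqref{eq:near}, the winding number of $\det\widehat H(z)$ in the variable $z_j$ is the mean value of
\[
{\rm tr}\big(\widehat H(z)^{-1}z_j\partial_{z_j}\widehat H(z)\big)
\]
over a circle. It is divisible by $n_j$, because multiplying $z_j$ by an $n_j$-th root of unity replaces $\widehat H(z)$ by a similar matrix. Now change the coefficients at one site of the period cell. The matrix under the trace changes by a matrix of rank at most two, whose norm is bounded independently of the periods. If all periods are large enough, the winding number therefore does not change. We use only such periods from now on.

Changing the sites one by one, we reach any constant choice of coefficients. So all constant choices have the same winding vector $\kappa\in\{-1,0,1\}^d$, and $\det\widehat H$ has winding vector $|n|\kappa$.

Suppose that $\kappa_1=1$. Then $0\notin T_1$, and the symbol of a constant choice has no zero with $|z_1|\ge|c_1|$ and $|z_j|=|c_j|$ for $j\ne1$. Letting $z_1\to\infty$ shows that all other $\kappa_j$ vanish. After permuting and reflecting the coordinates, we may thus assume $\kappa=0$ or $\kappa=e_1$. Let $J=\{j:\kappa_j=0\}$.
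\medskip

{\sl Decay of the Green function. } For $j\in J$, put $r_j=e^\mu\max(|c_j|,|c_j|^{-1})$. If $\kappa=e_1$, put $r_1=e^{-\mu}|c_1|$ and keep $|z_1|=r_1$ for the moment. Reflection of the $j$-th coordinate replaces $z_j$ by $1/z_j$ and exchanges $u_j$ and $w_j$, which range over the same set. Hence, for all periodic $H$, the bound $\|\widehat H(z)^{-1}\|\le C_1$ holds on all the tori $|z_j|=r_j^{\pm1}$, $j\in J$. On each of them the winding vector is $|n|\kappa$.

Apply the argument principle in one variable $z_j$, $j\in J$, after the other. The winding numbers on the two boundary circles agree, so the determinant has no zero in the annulus between them. If $\kappa=e_1$, the winding number in $z_1$ equals the highest exponent $|n|$. So there is no zero with $|z_1|\ge r_1$ either, and $z_1\widehat H(z)^{-1}$ is holomorphic at $z_1=\infty$. By the maximum principle, $\|H_z^{-1}\|\le C_1$ on the region
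\[
r_j^{-1}\le|z_j|\le r_j\quad(j\in J),\qquad |z_1|\ge r_1\quad(\text{if }\kappa=e_1).
\]
If $\kappa=e_1$, we even have $\|H_z^{-1}\|\le C_1r_1/|z_1|$ there.

The function $G(i,i')=z^{i-i'}H_z^{-1}(i,i')$ is holomorphic in $z$ and independent of the arguments of the $z_j$. So it is constant on this region. Optimizing over $z$ gives
\begin{equation}\label{eq:G}
|G(i,i')|\ \le\ C_1\prod_{j\in J}r_j^{-|i_j-i_j'|}\cdot
\begin{cases}1,&\kappa=0,\\ r_1^{\,i_1-i_1'},&\kappa=e_1,\ i_1>i_1',\\ 0,&\kappa=e_1,\ i_1\le i_1'.\end{cases}
\end{equation}

{\sl Images. } Let $B=H_c$ be arbitrary. After a translation, $Q=\prod_j\{1,\dots,l_j\}$. The matrix $(S^\kappa B)_Q$ consists of the rows $Q-\kappa$ and the columns $Q$ of $B$. Let $\mathcal W$ be the group generated by the reflections in the hyperplanes $i_j=0$ and $i_j=l_j+1$ for $j\in J$. Redefine $H$ outside the rows $Q-\kappa$ so that it is periodic and commutes with $\mathcal W$. On a mirror orthogonal to $e_j$ this requires $u_j=w_j$, which is allowed. Taking $z_j=1$ for $j\in J$ shows that $G$ commutes with $\mathcal W$ as well. For $i'\in Q-\kappa$, put
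\[
G_Q(i,i')=\sum_{\phi\in\mathcal W}{\rm sgn}(\phi)\,G(i,\phi i'),
\]
where every reflection has sign $-1$. The series converges by \eqref{eq:G}.

As a function of $i$, $G_Q(i,i')$ is odd under the reflections and so vanishes on the mirrors. If $\kappa=e_1$, it also vanishes for $i_1\le0$. Hence it vanishes at all columns outside $Q$ that occur in the rows $Q-\kappa$. On these rows, $HG_Q(\cdot,i')$ is the unit vector at $i'$. So $(c^{i'-i}G_Q(i,i'))_{i\in Q,\,i'\in Q-\kappa}$ is the inverse of our square submatrix of $B$.

For $i\in Q$ and $j\in J$, the images of $i_j'$ are distinct integers, and none is closer to $i_j$ than $i_j'$ itself. Therefore $G_Q$ satisfies \eqref{eq:G} on $Q\times(Q-\kappa)$, with $C_1$ multiplied by $\prod_{j\in J}2/(1-r_j^{-1})$. Multiplication by $|c^{i'-i}|$ gives the asserted bound.
\medskip

{\bf b) } Take a polluting Bernoulli family on $\{-1,0,2\}$. Let $A$ act by independent random members of it on the lines parallel to $e_1$. The members have uniformly bounded inverses, so $A$ is invertible, and the winding numbers are zero. By (P1), some $B_+$ has a null vector. Truncating it shows the following: for every $\tau>0$ there is $l$ such that each section that starts with the first $l$ potential values of $B_+$ has a singular value below $\tau$. For $n\ge l$, the probability that none of the $(2n+1)^{d-1}$ lines of the cube starts in this way is exponentially small in $n$. The Borel--Cantelli lemma completes the proof.
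\end{proofof}

\section{A numerical example}
An instance of Theorem \ref{th:cross} with four diagonals is
\[
a(z)=z^{-1}\big(z^2-\tfrac65z+1\big)(z-2\ri).
\]
Here $z_\pm=(3\pm4\ri)/5$ and $\Pin=1$, while $\Pout=(3-14\ri)/(3-6\ri)$ is neither real nor unimodular.

Our proofs give no explicit value of $\eps$. We therefore close with a strongly disordered example in which the failure of the FSM can be checked by hand:
\[
(Bx)(n)=4x(n-2)+6x(n-1)+v(n)x(n)-6x(n+1)+4x(n+2),\qquad v(n)\in\{-3,13\}.
\]
For the midpoint $v\equiv5$, the symbol at $z=e^{\ri\theta}$ is $13-16t^2-12\ri t$ with $t=\sin\theta$. Its squared modulus is
\[
\big(16t^2-\tfrac{17}2\big)^2+\tfrac{387}4\ >\ 81 .
\]
Its winding number is zero, since it depends on $\sin\theta$ only. Every $B$ differs from this Laurent operator by a diagonal matrix of norm $8$. So the family is compatible, $\kappa=0$, and $\|B^{-1}\|<1$.

For $v\equiv13$, the symbol factorizes as $(4-2z+z^2)(4+2z^{-1}+z^{-2})$. Put $x(n)=0$ for $n\le0$, $x(1)=1$, and $4x(n)+2x(n-1)+x(n-2)=0$ for $n\ge2$. This gives
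\[
x=\big(1,\,-\tfrac12,\,0,\,\tfrac18,\,-\tfrac1{16},\,0,\,\tfrac1{64},\dots\big)\in\ell^2(\N).
\]
By the factorization, the Toeplitz operator with $v\equiv13$ maps $x$ to $(16,0,0,\dots)$. Changing its first diagonal entry to $-3$, we get
\[
\begin{pmatrix}
-3&-6&4\\
6&13&-6&4\\
4&6&13&-6&4\\
&\ddots&\ddots&\ddots&\ddots&\ddots
\end{pmatrix}x\ =\ 0 .
\]
By Lemma \ref{lem:known} b), the full FSM fails almost surely when the $v(n)$ are chosen by independent coin tosses. The adaptive method of \cite{LR} almost surely applies to the same operator.

\end{document}
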